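# Sampling via Anchored Denoising Densities: Nearly Matching Query Bounds for Approximate Gaussian Mixtures over Any Known Set of Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of an unnormalized density are needed to sample from it, when it lies within a factor $e^{\pm1}$ of a mixture of Gaussians $\mathcal N(y,\sigma^2I_d)$ with centers in a known compact set $K\subseteq B(0,R)$. For every $K$, the answer is one geometric quantity, the *masking number*, up to a dimension-free factor polynomial in $R/\sigma$. The lower bound allows derivatives of all orders. The upper bound uses only density values. It is attained by a Markov chain on the denoising densities of the linear stochastic interpolant, centered at random anchors. The law of the anchors depends only on $K/\sigma$, and the cost of computing it is not counted. The masking number also gives the worst-case cost of estimating the velocity field at each time, up to factors polynomial in $d$ and $R/\sigma$. It equals one for subsets of a sphere, is polynomially equivalent to a Gaussian capacity for convex sets, and has a single-letter exponent for product sets. For convex $K$, a fixed power of it, divided by $d$, remains a lower bound for exact mixtures with exact values and gradients.

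## 1 Introduction

Sampling from a density known only up to normalization is a basic task in Bayesian inference and statistical physics. It is hardest for multimodal targets, where local methods such as Langevin Monte Carlo cross energy barriers very slowly.

Several recent samplers approach this problem through Gaussian smoothing, and estimate the required scores or velocities by Monte Carlo [6, 10, 12, 16]. Duan, Jiao, Steidl, Wald, Yang and Zhang [6] use one Langevin sampler to estimate the velocity field of a stochastic interpolant, and another to initialize the flow at a time $T_0$. They assume that the target is a Gaussian convolution, with variance $\sigma^2$, of a measure on $B(0,R)$. Their guarantees require $T_0$ to exceed a time $T^*$ after which the denoising densities are log-concave. They observe that this condition is far from necessary: on a $7\times7$ Gaussian grid, $T^*\approx0.994$, but $T_0=0.2$ works well. Which features of the set of centers actually determine the cost of sampling and of velocity estimation?

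The known bounds depend on coarse parameters. The log-Sobolev inequality of Chen, Chewi and Niles-Weed [5] gives a Langevin relaxation time $\sigma^2e^{O(R^2/\sigma^2)}$. Vence-Nogueira [21] proved that sampling from an $L$-Lipschitz tilt of a Gaussian has dimension-free query complexity $\Theta(Le^{L^2/8})$. That upper bound covers exact mixtures with $L=R/\sigma$, and it is the closest earlier result. He and Zhang [11] determined, up to the constant in the exponent, the complexity for log-smooth targets with bounded second moment. Ge, Lee and Risteski [9] treat bounded perturbations of finite mixtures with unknown centers, at a cost polynomial in the inverse of the smallest weight.

Neither the radius nor the number of components can be the whole answer. On the hypercube, Gaussian observations act as linear tilts, which makes stochastic localization available despite the $2^d$ components [1, 7].

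In this work, we identify the quantity that governs the query complexity for *every* known compact set of centers. It measures how well a background mixture can hide one additional heavy component from all queries. Such hiding is an evident obstruction to sampling. Our main result is that it is the only one, up to a polynomial factor. Minimax duality turns the absence of a good hiding strategy into a distribution of anchor points, and a Markov chain on the denoising densities at these anchors turns that distribution into a sampler.

The chain combines simulated tempering [14], an artificial atom [4], and the backtracking walk of Sinclair and Jerrum [19]. Lower bounds by hidden modes also appear in [9, 11]. The new ingredients are the duality between the two constructions and an analysis that is valid for all $K$.

### 1.1 Contributions

The results concern targets within a bounded factor of a Gaussian mixture with centers in a known compact set $K$ (Assumption 1). They count queries, and $\mathsf N$ denotes the masking number.

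(i) Sampling takes $\mathsf N(K/\sigma)$ queries, up to a dimension-free factor polynomial in $R/\sigma$ (Theorems 4.3 and 4.4). The dependence of the upper bound on the accuracy is polylogarithmic.

(ii) At every time $t$, the worst-case cost of velocity estimation is the masking number of an explicit dilate of $K$, up to factors polynomial in $d$ and $R/\sigma$ (Theorem 5.1). The masking numbers of the velocity and initialization problems multiply to at least that of the original problem (Proposition 5.2).

(iii) For convex $K$, $\log\mathsf N$ is equivalent to a metric entropy (Theorem 6.1). In this case a lower bound of order $\mathsf N^{1/40}/d$ holds even for exact mixtures and exact first-order queries (Theorem 6.3).

(iv) For product sets, we determine the exponential growth rate of $\mathsf N$ exactly (Theorem 6.4).

### 1.2 Organization

Section 2 defines the model and the masking number. Section 3 presents the sampler, and Section 4 states the main bounds. Section 5 treats velocity estimation and initialization, and Section 6 evaluates the masking number. We conclude in Section 7. The proofs are in the appendices.

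## 2 Preliminaries

Let $\gamma_s$ be the density of $\mathcal N(0,sI_d)$. We write $\gamma=\gamma_1$, $\gamma^y=\gamma(\cdot-y)$ and
$$f_y(x)=\frac{\gamma^y(x)}{\gamma(x)}=e^{\langle x,y\rangle-|y|^2/2}.$$
The set of probability measures on $K$ is $\mathcal P(K)$. The letters $c,C$ denote positive absolute constants, and $\bar R=\max\{2,R/\sigma\}$.

**Assumption 1.** Let $K\subseteq B(0,R)$ be nonempty and compact, $\sigma>0$ and $\eta\in[0,1]$. The unnormalized target has the form
$$\tilde p=m\,e^{\varphi}\,(\mu*\gamma_{\sigma^2}),\qquad m>0,\quad \mu\in\mathcal P(K),\quad \varphi\in C^\infty(\mathbb R^d),\quad|\varphi|\le\eta .$$

We denote this class by $\mathcal T_\eta(K,\sigma)$, and set $Z=\int\tilde p$ and $p=\tilde p/Z$. The setting of [6] corresponds to $K=B(0,R)$ and $\eta=0$.

An algorithm knows $K$ and $\sigma$, but not $m$, $\mu$ or $\varphi$. It may be randomized and adaptive. A *value query* at $x$ returns $\tilde p(x)$, a *first-order query* also returns $\nabla\tilde p(x)$, and a *local query* returns all derivatives at $x$. The *cost* of an algorithm is its expected number of queries, maximized over the class.

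For $\nu\in\mathcal P(K)$ and $x\in\mathbb R^d$, let
$$\Lambda_{\nu,x}(y)=\frac{\gamma^y(x)}{(\nu*\gamma)(x)}=\frac{f_y(x)}{\int f_{y'}(x)\,\nu(\mathrm dy')}.$$

**Definition 2.1.** The *masking number* $\mathsf N(K)$ is given by
$$\frac1{\mathsf N(K)}=\inf_{\nu,\rho\in\mathcal P(K)}\ \sup_{x\in\mathbb R^d}\ \int\min\{1,\Lambda_{\nu,x}(y)\}\,\rho(\mathrm dy).$$

Here $\nu$ is a background, and $\rho$ is the law of a hidden center. The integral measures how visible that center is at $x$. The masking number is at least one, increases with $K$, and is invariant under rigid motions.

**Proposition 2.2.** Suppose that $K$ is covered by $n$ sets of the form
$$\{y\in K:\ |x_j-y|^2\le\operatorname{dist}(x_j,K)^2+r^2\},\qquad x_j\in\mathbb R^d .$$
Then $\mathsf N(K)\le n\,e^{r^2/2}$.

*Proof.* On the $j$-th set, $\Lambda_{\nu,x_j}\ge e^{-r^2/2}$ for every $\nu$. One of the sets has $\rho$-measure at least $1/n$. ∎

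**Example 2.3.** We always have $\mathsf N(K)\le e^{R^2/2}$. If $K$ lies on a sphere, then $\mathsf N(K)=1$, however many points it has and however far apart they are. The grid $\{1,\dots,k\}^d/\sigma$ with $k\ge2$ is covered by the vertex sets of $\lceil k/2\rceil^d$ grid cells. Taking the cell centers as $x_j$ and $r=0$ gives $\mathsf N\le\lceil k/2\rceil^d$.

## 3 Sampling via Anchored Denoising Densities

Consider the linear interpolant $X_t=tX_1+(1-t)X_0$ with $(X_0,X_1)\sim\gamma\otimes p$. Its denoising density at $x_t=t\xi$ is
$$p_{X_1|X_t=t\xi}(x)\ \propto\ \tilde p(x)\exp\Big(-\frac{t^2}{2(1-t)^2}|x-\xi|^2\Big).\tag{3.1}$$
As $t$ decreases from $1$ to $0$, it moves from the point mass at the *anchor* $\xi$ to the target. Our sampler walks back and forth along such paths, and changes the anchor only at their ends. In this section and in Section 4.1, we rescale to $\sigma=1$ and write $R$ for $\bar R$.

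### 3.1 Choice of anchors

For a weighted anchor $\theta=(\xi,w)\in\mathbb R^d\times(0,\infty)$, put $a_y(\theta)=wf_y(\xi)$. A *design of quality* $\kappa>0$ is a probability measure $q$ on weighted anchors such that
$$\int a_y\,\mathrm dq\le1\quad\text{and}\quad\int\min\{1,a_y\}\,\mathrm dq\ge\kappa\qquad\text{for all }y\in K.\tag{3.2}$$

**Proposition 3.1 (Duality).** There is a finitely supported design of quality $1/(4\mathsf N(K))$. Every design has quality at most $2/\mathsf N(K)$.

The proof is in Appendix A. In the situation of Proposition 2.2, an explicit design of quality $e^{-r^2/2}/n$ is the uniform law on the pairs $(x_j,1/\max_{y\in K}f_y(x_j))$. For a sphere, this is a single anchor at its center.

### 3.2 The Markov chain

Fix a design $q$ of quality $\kappa$, an integer $M\ge R^2$ and a number $H>0$. Let $\theta\sim q$ and $g_1,\dots,g_M\sim\gamma$ be independent, and let $\mathbb E$ denote expectation over these variables. The state space $\Omega$ is a disjoint union of levels $-1,0,\dots,M$, with states
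$$S_{-1}=*,\qquad S_i=(\theta,g_1,\dots,g_i)\quad(0\le i<M),\qquad S_M=(g_1,\dots,g_M).$$
With $f=\tilde p/\gamma$, their weights are $W_{-1}=H$ and
$$W_i=w^{1-i/M}f(x_i),\qquad x_i=\Big(1-\frac iM\Big)\xi+\frac{g_1+\dots+g_i}{\sqrt M},\qquad0\le i\le M .$$
Note that $W_M$ does not depend on $\theta$. Define a measure $\Pi$ on $\Omega$ by $\int F\,\mathrm d\Pi=\sum_i\mathbb E[W_iF(S_i)]$.

For $0<i<M$, completing the square shows that the $\Pi$-law of $x_i$ given $\theta$ is (3.1) with $t^2/(1-t)^2=(M-i)/i$. Level $M$ has mass $Z$, and conditionally on this level, $x_M$ has law $p$.

From level $i$, the chain proposes each of the levels $j=i\pm1$ with probability $1/4$. It stays put with the remaining probability, or if level $j$ does not exist. A proposal discards the variables absent from $S_j$ and draws the missing ones independently from $q$ or $\gamma$. It is accepted with probability $\min\{1,W_j/W_i\}$. Each step needs at most one value query.

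The proposal is the conditional law of $S_j$ given $S_i$. Hence the transition kernel $P$ is reversible for $\Pi$, with Dirichlet form
$$\mathcal E(F)=\langle F,(I-P)F\rangle_\Pi=\frac14\sum_{i=0}^M\mathbb E\Big[\min\{W_{i-1},W_i\}\big(F(S_i)-F(S_{i-1})\big)^2\Big].\tag{3.3}$$

Let $\mathcal A$ be the union of levels $-1$ and $M$. A *run of length $n$* starts at $*$ and stops at the $n$-th positive time at which the chain is in $\mathcal A$. A run works well when $H$ is comparable to the unknown constant $m$, so we search over $H$.

> **Algorithm 1: Sampling via anchored denoising densities**
>
> **Input:** a design $q$ and integers $M,n,k$.
>
> 1. Query $f(0)$ and set $J=\lceil R^2/2\rceil+2$.
> 2. For $j=0,\dots,J$, perform $k$ independent runs of length $n$ with $H=H_j:=e^{1+R^2/2-j}f(0)$. As soon as a run ends on level $M$, stop and return its $x_M$.
> 3. If no run ends on level $M$, return $0$.

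## 4 Non-Asymptotic Query Bounds

The proofs for this section are in Appendix B.

### 4.1 Error bounds for a single run

Set
$$C_*=\frac{4e^3(M+1)}{\kappa},\qquad\delta=Me^{-M/(8R^2)} .$$
The first lemma says that, apart from a small exceptional set, level $M$ is well connected to the state $*$, whatever the mixing measure.

**Lemma 4.1.** Let Assumption 1 hold and let $H\ge m$. Every bounded measurable $F:\Omega\to\mathbb R$ satisfies
$$\mathbb E\big[W_M(F(S_M)-F(*))^2\big]\le C_*\,\mathcal E(F)+e\,m\,\delta\,(\sup F-\inf F)^2 .$$

The intermediate levels may contain deep traps, so we do not claim that the whole chain mixes quickly. We use only that these levels have small total mass.

**Lemma 4.2.** Let Assumption 1 hold, and let $\pi=\Pi|_{\mathcal A}/(H+Z)$.

(i) For every $H>0$, a run of length $n$ takes at most $n(1+e(M+1)m/H)$ steps in expectation.

(ii) If $H\ge m$, the law of its final state is within total variation distance $(e^{-n/C_*}+11\delta)^{1/2}$ of $\pi$.

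### 4.2 Main results

**Theorem 4.3 (Upper bound).** Let $K\subseteq B(0,R)$ be compact and $\varepsilon\in(0,1/4]$. With a design and parameters depending only on $K/\sigma$, $\bar R$ and $\varepsilon$, Algorithm 1 samples from every target in $\mathcal T_1(K,\sigma)$ with total variation error at most $\varepsilon$. Its expected number of value queries is at most
$$C\,\mathsf N(K/\sigma)\,\bar R^{\,8}\log^4(\bar R/\varepsilon).$$

**Theorem 4.4 (Lower bound).** Let $K$ be compact and $\eta\in(0,1]$. Every algorithm that uses local queries and samples from all targets in $\mathcal T_\eta(K,\sigma)$ with total variation error at most $1/4$ has cost at least
$$\frac{\eta}{16}\,\mathsf N(K/\sigma)-1 .$$

Neither bound involves the dimension. For fixed $\eta>0$, a family of sets admits a sampler with a number of queries polynomial in $\bar R$ if and only if its masking numbers are polynomial in $\bar R$. Derivatives of any order save at most a polynomial factor.

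Besides its query, a step of the chain needs at most one draw from $q$ or $\gamma$ and $O(d)$ arithmetic operations. For subsets of a known sphere, the running time is therefore polynomial as well.

**Remark 4.5 (Inexact evaluations).** Take $\sigma=1$. The hard instances in Theorem 4.4 satisfy $|\nabla\varphi|\le C\eta\bar R$ and $\|\nabla^2\varphi\|\le C\eta\bar R^2$. The same proof, with $18$ in place of $16$, applies to *exact* mixtures whose log-density and score are returned with errors at most $\eta$ and $C\eta\bar R$.

## 5 Velocity Estimation and Flow Initialization

The velocity field of the interpolant is $u(t,x_t)=(\mathbb E[X_1|X_t=x_t]-x_t)/(1-t)$. Put
$$\zeta_t^2=\sigma^2t^2+(1-t)^2,\qquad\tau_t=\frac{(1-t)^2}{\zeta_t^2},\qquad \mathsf N_t=\mathsf N\big(\sqrt{\tau_t}\,K/\sigma\big).$$

**Theorem 5.1 (Velocity estimation).** Fix $\eta\in(0,1]$, $t\in(0,1)$ and $x_t\in\mathbb R^d$. Let $V$ be the least cost, in local queries, of estimating $u(t,x_t)$ to within $\sigma/\zeta_t$ with probability at least $1/2$, for every target in $\mathcal T_\eta(K,\sigma)$. Then
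$$\frac{\eta\,\mathsf N_t}{16\bar R}-1\ \le\ V\ \le\ C\,\mathsf N_t\,(d+\bar R^2)\,\bar R^{\,8}\log^4(d\bar R).$$

This is a worst-case statement: $x_t$ need not be typical for the hard target. The condition $t>T^*$ of [6] is equivalent to $\tau_tR^2<\sigma^2$, and it implies $\mathsf N_t\le\sqrt e$. Theorem 5.1 replaces this sufficient condition for polynomial cost by a necessary and sufficient one. On a sphere, for example, every time $t$ is tractable.

The initialization density $p_{X_t}$ belongs to $\mathcal T_\eta(tK,\zeta_t)$, and $tK/\zeta_t=\sqrt{1-\tau_t}\,K/\sigma$. The two subproblems of [6] therefore correspond to complementary dilates of $K$.

**Proposition 5.2 (Trade-off in the initialization time).** For every compact $K$ and every $\tau\in(0,1)$,
$$\mathsf N(K)\le\mathsf N(\sqrt\tau K)\,\mathsf N(\sqrt{1-\tau}\,K).$$

Thus no initialization time makes the product of the two masking numbers smaller than that of the target. Both results are proved in Appendix C.

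## 6 Evaluation of the Masking Number

We take $\sigma=1$ unless it is displayed. The proofs of the theorems are in Appendix D.

### 6.1 Convex sets

Let $\operatorname{Cov}(K,r)$ be the least number of closed balls of radius $r$, centered in $K$, that cover $K$. Define
$$\frac1{\operatorname{Cap}(K)}=\min_{\rho\in\mathcal P(K)}\iint e^{-|y-y'|^2/8}\rho(\mathrm dy)\rho(\mathrm dy'),\qquad\mathcal H(K)=\inf_{r>0}\{r^2+\log\operatorname{Cov}(K,r)\}.$$
The number $\log\operatorname{Cap}(K)$ is the classical cutoff rate of the Gaussian channel with inputs in $K$.

**Theorem 6.1.** For every compact convex $K$,
$$\operatorname{Cap}(K)^{1/2}\le\mathsf N(K)\le4\operatorname{Cap}(K),\qquad\frac{\mathcal H(K)}{66}-1\le\log\mathsf N(K)\le\mathcal H(K).$$
The upper bounds hold without convexity.

**Example 6.2 (Balls).** Let $K=B(0,R)$. For the uniform law on $\{\pm R/\sqrt d\}^d$, the double integral above equals $e^{-R^2/4}\cosh^d(R^2/4d)$. The design $\xi\sim\gamma$, $w=1$ has quality $2\Phi(-R/2)$, where $\Phi$ is the standard normal distribution function. Hence
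$$\exp\Big(\frac{R^2}8-\frac{R^4}{64d}\Big)\le\mathsf N(B(0,R))\le\frac1{\Phi(-R/2)} .$$
For $1\ll R^2\ll d$, this is the exponent $R^2/8$ of [21], whose upper bound for exact mixtures has a better polynomial factor than ours. In this regime, Proposition 5.2 is an equality to leading exponential order for every fixed $\tau$.

For the $\ell^1$-ball of radius $R$, it is known that $\log\operatorname{Cov}(K,r)\asymp(R/r)^2\log(2dr^2/R^2)$ when $R/\sqrt d\le r\le cR$ [18]. For $C\sqrt{\log d}\le R\le\sqrt d$, the masking number is therefore $\exp(\Theta(R\sqrt{\log d}))$.

For convex sets, the hardness does not depend on the perturbation $\varphi$.

**Theorem 6.3 (Exact mixtures).** Let $K$ be compact and convex. Every algorithm that uses exact first-order queries and samples from all targets in $\mathcal T_0(K,1)$ with total variation error at most $1/4$ has cost at least $c\,\mathsf N(K)^{1/40}/d-1$.

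### 6.2 Product sets

For a compact set $A$ in a Euclidean space and $\alpha\in[0,1]$, let
$$\omega_\alpha(A)=\inf_{\nu,\rho\in\mathcal P(A)}\sup_x\int\Lambda_{\nu,x}^\alpha\,\mathrm d\rho,\qquad E(A)=\sup_{\alpha\in[0,1]}\log\frac1{\omega_\alpha(A)} .$$

**Theorem 6.4.** For every compact $A$, we have $e^{nE(A)}\le\mathsf N(A^n)\le e^{nE(A)+o(n)}$ as $n\to\infty$.

The radius of $A^n$ grows like $\sqrt n$. By Theorems 4.3 and 4.4, $E(A)$ is therefore the exact exponent of the sampling complexity for every fixed $\eta\in(0,1]$.

**Example 6.5 (Gaussian grids).** Let $A=\{1,\dots,k\}/\sigma$ with $k\ge2$. Take $\nu$ uniform on $A$, and $\rho$ uniform on the points with odd index. For any $x$, every odd point except one nearest to $x$ has an even neighbor whose squared distance to $x$ is smaller by at least $\sigma^{-2}$. Hence
$$\int\Lambda_{\nu,x}^\alpha\,\mathrm d\rho\le k^\alpha\big(\lceil k/2\rceil^{-1}+e^{-\alpha/(2\sigma^2)}\big).$$
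Taking $\alpha=\sigma$ and using Example 2.3, we find $E(A)\to\log\lceil k/2\rceil$ as $\sigma\to0$. The $d$-dimensional version of the grid in [6] has $7^d$ components, but the base of its complexity tends to $4$. With two points per coordinate, the complexity is polynomial in $d$ and $1/\sigma$.

## 7 Conclusions

For approximate Gaussian mixtures over a known compact set, the masking number determines the query complexity of sampling and of velocity estimation, up to polynomial factors. The denoising densities of the linear interpolant suffice to attain it for every such set.

Three questions remain open. We have not optimized the factor $\bar R^8$. We do not give an efficient procedure for finding a good design for a general $K$. Finally, for exact mixtures with exact queries, our lower bound covers only convex sets and matches the upper bound only up to a power.

## Appendix A. Proofs of Section 3

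*Proof of Proposition 3.1.* We use the following case of Fan's minimax theorem [8]. If $X$ is compact and convex, $Y$ is convex, and $G:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_X\sup_YG=\sup_Y\min_XG$.

Let $\omega=1/\mathsf N(K)>0$. Take $X=\mathcal P(K)^2$ with the weak topology, and let $Y$ be the set of finitely supported laws of weighted anchors. Set
$$G(\nu,\rho;q)=\iint\min\{1,a_y\}\,\mathrm dq\,\rho(\mathrm dy)-\frac\omega2\iint a_y\,\mathrm dq\,\nu(\mathrm dy).$$
For the anchor $\theta=(\xi,1/\int f_y(\xi)\,\nu(\mathrm dy))$, we have $a_y(\theta)=\Lambda_{\nu,\xi}(y)$, whose $\nu$-integral is one. Optimizing over $\xi$ gives $\sup_qG\ge\omega/2$ for all $\nu,\rho$. By the minimax theorem, some $q\in Y$ has $G\ge\omega/4$ on all of $X$. Writing $b=\max_y\int a_y\,\mathrm dq$, this means that
$$\min_{y\in K}\int\min\{1,a_y\}\,\mathrm dq\ge\frac\omega4+\frac\omega2\,b\ge\frac\omega4\max\{1,b\}.$$
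Dividing all weights $w$ by $\max\{1,b\}$ gives a design of quality $\omega/4$.

Conversely, let $q$ have quality $\kappa$, and fix $\nu,\rho$. Put $\bar a(\theta)=\int a_y(\theta)\,\nu(\mathrm dy)$. Then $a_y=\bar a\,\Lambda_{\nu,\xi}(y)$ and $\int\bar a\,\mathrm dq\le1$. Consequently,
$$\kappa\le\int(1+\bar a)\int\min\{1,\Lambda_{\nu,\xi}\}\,\mathrm d\rho\,\mathrm dq\le2\sup_x\int\min\{1,\Lambda_{\nu,x}\}\,\mathrm d\rho .$$
Taking the infimum over $\nu,\rho$ gives $\kappa\le2\omega$. ∎

## Appendix B. Proofs of Section 4

Throughout, $\sigma=1$ and $R=\bar R$. For $y\in K$ and $0\le i\le M$, let
$$L_i^y=\prod_{j\le i}f_{y/\sqrt M}(g_j),\qquad W_i^y=w^{1-i/M}f_y(x_i),$$
and set $L^y_{-1}=W^y_{-1}=1$. The process $L^y$ is a positive martingale of mean one and is independent of $\theta$. Expanding the exponent of $f_y(x_i)$ gives the key identity
$$W_i^y=a_y(\theta)^{1-i/M}L_i^y,\qquad0\le i\le M.\tag{B.1}$$
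By Assumption 1,
$$\frac me\int W_i^y\,\mu(\mathrm dy)\le W_i\le em\int W_i^y\,\mu(\mathrm dy),\qquad0\le i\le M.\tag{B.2}$$
In particular, $m/e\le Z\le em$. If $H\ge m$, the first inequality in (B.2) also holds for $i=-1$.

*Proof of Lemma 4.1.* Put $D_i=F(S_i)-F(S_{i-1})$ and $D=\sum_{i=0}^MD_i=F(S_M)-F(*)$. Then $D_i$ is a function of $(\theta,g_1,\dots,g_i)$, while $D$ does not depend on $\theta$.

*Step 1. The exceptional set.* Fix $y\in K$, and let $G_y$ be the event that $L_i^y\le eL_{i-1}^y$ for all $i$. Under the probability measure with density $L_M^y$, each $\log(L_i^y/L_{i-1}^y)$ with $i\ge1$ has law $\mathcal N(v/2,v)$, where $v=|y|^2/M\le R^2/M\le1$. It exceeds one with probability at most $e^{-M/(8R^2)}$. Hence
$$\mathbb E[L_M^y\mathbf 1_{G_y^c}]\le\delta.\tag{B.3}$$

*Step 2. A single component.* The variable $L_M^y\mathbf 1_{G_y}D^2$ is independent of $\theta$. Using (3.2), then the Cauchy–Schwarz inequality and the martingale property, we get
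$$\begin{aligned}\kappa\,\mathbb E[L_M^y\mathbf 1_{G_y}D^2]&\le\mathbb E[\min\{1,a_y\}L_M^y\mathbf 1_{G_y}D^2]\\&\le(M+1)\sum_{i=0}^M\mathbb E\big[\min\{1,a_y\}L_i^y\,\mathbf 1_{\{L_i^y\le eL_{i-1}^y\}}D_i^2\big].\end{aligned}$$
Since $\min\{1,a\}\le a^s$ for all $s\in[0,1]$, (B.1) gives $\min\{1,a_y\}L_j^y\le W_j^y$ for every $j$. Therefore
$$\kappa\,\mathbb E[L_M^y\mathbf 1_{G_y}D^2]\le e(M+1)\sum_{i=0}^M\mathbb E\big[\min\{W_{i-1}^y,W_i^y\}D_i^2\big].\tag{B.4}$$

*Step 3. The mixture.* By (B.2) and $H\ge m$,
$$\int\min\{W_{i-1}^y,W_i^y\}\,\mu(\mathrm dy)\le\frac em\min\{W_{i-1},W_i\}.$$
Integrate (B.3) and (B.4) against $\mu$. The claim follows from $W_M\le em\int L_M^y\,\mu(\mathrm dy)$ and (3.3). ∎

*Proof of Lemma 4.2.* Jensen's inequality, (3.2) and (B.1) give $\mathbb EW_i^y\le1$. By (B.2),
$$\Pi(\Omega)\le H+e(M+1)m .$$
Let $T$ be the first positive time at which the chain is in $\mathcal A$. By the recurrence theorems of Poincaré and Kac [13], $T$ is almost surely finite from $\pi$-almost every state, and its mean from $\pi$ is at most $\Pi(\Omega)/(H+Z)$.

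Let $\hat P$ be the kernel on $\mathcal A$ of the state at time $T$, taken to be $*$ if $T=\infty$. Reversing paths shows that $\hat P$ is reversible for $\pi$. It holds with probability at least $1/2$, so its spectrum lies in $[0,1]$. The state after $j$ returns has $\pi$-density $F_j=\hat P^jF_0$, where $F_0=\mathbf 1_{\{*\}}/\pi(*)$. In particular, $0\le F_j\le(H+Z)/H$. Each return thus takes at most $\Pi(\Omega)/H$ steps in expectation, which proves (i).

Now let $H\ge m$, and let $F$ be bounded on $\mathcal A$. Extend it to $\Omega$ by letting $\bar F(s)$ be the expected value of $F$ at the first visit to $\mathcal A$ from $s$, with value $F(*)$ if there is no visit. Then $P\bar F=\bar F$ off $\mathcal A$, and $P\bar F=\hat PF$ on $\mathcal A$. Hence
$$\mathcal E(\bar F)=(H+Z)\langle F,(I-\hat P)F\rangle_\pi .$$
Lemma 4.1 now gives a weak Poincaré inequality in the sense of [15]:
$$\operatorname{Var}_\pi F\le\int(F-F(*))^2\,\mathrm d\pi\le C_*\langle F,(I-\hat P)F\rangle_\pi+e\delta(\sup F-\inf F)^2 .$$
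Put $v_j=\operatorname{Var}_\pi F_j$. Since $Z\le eH$, we have $0\le F_j\le4$ and $v_0\le3$. Moreover,
$$v_j-v_{j+1}=\langle F_j,(I-\hat P^2)F_j\rangle_\pi\ge\langle F_j,(I-\hat P)F_j\rangle_\pi\ge\frac{v_j-16e\delta}{C_*}.$$
Thus $v_n\le3e^{-n/C_*}+16e\delta$. The total variation distance is at most $\sqrt{v_n}/2$, which proves (ii). ∎

*Proof of Theorem 4.3.* Take the design of Proposition 3.1, so that $\kappa^{-1}=4\mathsf N(K)$. Set
$$k=\big\lceil10\big(R^2+3+\log(2/\varepsilon)\big)\big\rceil,\qquad\varepsilon'=\frac{\varepsilon}{2(J+1)k}\le0.01 .$$
We can choose $M=O(R^2\log(R/\varepsilon))$ and $n=O(M\kappa^{-1}\log(R/\varepsilon))$ so that the bound in Lemma 4.2(ii) is at most $\varepsilon'$.

Since $e^{-1-R^2/2}m\le f(0)\le em$, we have $H_0\ge m$ and $e^{-3-R^2/2}m\le H_J\le m$. Let $j^*$ be the largest index with $H_{j^*}\ge m$. Then $H_{j^*}\le em$. At this index, $\pi$ gives level $M$ probability at least $1/(1+e^2)>0.11$, so an actual run ends there with probability at least $0.1$. For actual runs, and also for exact draws from $\pi$, the probability of passing index $j^*$ without stopping is at most
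$$e^{-k/10}\le\tfrac\varepsilon2\,e^{-R^2-3}.$$

Couple each run with $j\le j^*$ to an exact draw from its measure $\pi$, independently across runs. All pairs agree with probability at least $1-\varepsilon/2$. With exact draws, the output has law $p$ conditionally on stopping by index $j^*$. The total variation error is therefore at most $\varepsilon$.

By Lemma 4.2(i), a run with $j\le j^*$ has expected cost $O(nM)$. A later run has expected cost $O(nMe^{R^2/2})$, but it is started with probability at most $e^{-R^2}$, independently of its own randomness. The total is
$$O(JknM)=O\big(\kappa^{-1}R^8\log^4(R/\varepsilon)\big).\qquad∎$$

*Proof of Theorem 4.4.* Fix $\omega'>1/\mathsf N(K)$, and choose $\nu,\rho$ such that $\int\min\{1,\Lambda_{\nu,x}\}\,\mathrm d\rho\le\omega'$ for all $x$. Let $p_0=\nu*\gamma$. Take a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. For $\lambda\ge4$ and $y\in K$, define
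$$s_y=\lambda\gamma^y/p_0,\qquad\tilde p_y=p_0\big(1+s_y\,\chi(s_y/\eta)\big),\qquad U_y=\{s_y\ge\eta/2\}.$$
The ratio of $\tilde p_y$ to $p_0+\lambda\gamma^y$ lies in $[(1+\eta)^{-1},1]$, so $\tilde p_y\in\mathcal T_\eta(K,1)$. Also,
$$\lambda\gamma^y\le\tilde p_y\le\lambda\gamma^y+p_0,\qquad\tilde p_y=p_0\ \text{ on the open set }U_y^c.\tag{B.5}$$
By Markov's inequality, $\rho\{y:x\in U_y\}\le2\lambda\omega'/\eta$ for every $x$.

Consider any algorithm of cost $Q$ that outputs a point of $\mathbb R^d$. Run it on $p_0$ and on $\tilde p_y$ with the same random seed, where $y\sim\rho$. If no query or output of the first run lies in $U_y$, the two runs coincide. The first run is independent of $y$, so
$$\mathbb P(\text{the output on }\tilde p_y\text{ lies in }U_y)\le(Q+1)\,\frac{2\lambda\omega'}{\eta}.\tag{B.6}$$
Take $\lambda=4$. By (B.5), the normalized target gives $U_y^c$ mass at most $1/4$. For a sampler with error at most $1/4$, the left side of (B.6) is thus at least $1/2$. Letting $\omega'\downarrow1/\mathsf N(K)$ proves the theorem. ∎

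*Proof of Remark 4.5.* The perturbation is $\varphi=h(\log s_y)$, where
$$h(v)=\log(1+e^v\chi(e^v/\eta))-\log(1+e^v).$$
We have $|h'|,|h''|\le C\eta$, while $|\nabla\log s_y|\le2R$ and $\|\nabla^2\log s_y\|\le R^2$. This gives the derivative bounds. An inexact oracle for the exact mixture $p_0+4\gamma^y$ may therefore answer according to $\tilde p_y$. After normalization, this mixture gives $U_y^c$ mass at most $(1+\eta/2)/5\le0.3$. The left side of (B.6) is then at least $0.45$. ∎

## Appendix C. Proofs of Section 5

*Proof of Theorem 5.1.* With $b=t\sigma^2x_t/\zeta_t^2$, we have
$$\gamma_{\sigma^2}(x-y)\,\gamma_{(1-t)^2}(x_t-tx)=\gamma_{\zeta_t^2}(x_t-ty)\,\gamma_{\tau_t\sigma^2}(x-b-\tau_ty).$$
Multiply a target by $\gamma_{(1-t)^2}(x_t-tx)$ and substitute $x=b+\sqrt{\tau_t}\,\sigma z$. This reweights the mixing measure by a positive continuous function and preserves the bound on $\varphi$. It is therefore a bijection from $\mathcal T_\eta(K,\sigma)$ onto $\mathcal T_\eta(K',1)$, where $K'=\sqrt{\tau_t}K/\sigma\subseteq B(0,\bar R)$. Queries correspond one to one. The task becomes estimating the mean of the new target to within one.

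For the upper bound, the new target has second moment at most $e^2(d+\bar R^2)$. By Chebyshev's inequality, the average of $n=\lceil4e^2(d+\bar R^2)\rceil$ exact samples is accurate with probability at least $3/4$. Apply Theorem 4.3 independently $n$ times with $\varepsilon=1/(4n)$.

For the lower bound, use the construction in the proof of Theorem 4.4 for $K'$, with $\lambda=4\bar R$. By (B.5), the mean of the normalized $\tilde p_y$ differs from $y$ by at most
$$\frac1\lambda\sup_{|v|=1}\int|\langle v,z-y\rangle|\,p_0(z)\,\mathrm dz\le\frac{2\bar R+1}{\lambda}\le1 .$$
An accurate output $z$ thus satisfies $|z-y|\le2$. Then $\gamma^y(z)\ge e^{-2}\gamma(0)\ge e^{-2}p_0(z)$, so $z\in U_y$. Now (B.6) gives the claim. ∎

*Proof of Proposition 5.2.* For a positive continuous function $\ell$ on $K$, write $\Lambda_\nu[\ell]=\ell/\int\ell\,\mathrm d\nu$. Then
$$\Lambda_\nu[\ell\ell']=\Lambda_\nu[\ell]\,\Lambda_{\nu'}[\ell'],\qquad\nu'=\Lambda_\nu[\ell]\,\nu .\tag{C.1}$$
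Let $\Psi(s)=\min\{1,s\}$ or $\Psi(s)=s^\alpha$. In both cases $\Psi(ss')\ge\Psi(s)\Psi(s')$. With $\rho'$ the probability measure proportional to $\Psi(\Lambda_\nu[\ell])\rho$, we obtain
$$\int\Psi(\Lambda_\nu[\ell\ell'])\,\mathrm d\rho\ge\int\Psi(\Lambda_\nu[\ell])\,\mathrm d\rho\ \int\Psi(\Lambda_{\nu'}[\ell'])\,\mathrm d\rho'.\tag{C.2}$$
After a dilation, $1/\mathsf N(\sqrt sK)$ is the infimum over $\nu,\rho\in\mathcal P(K)$ of $\sup_\ell\int\min\{1,\Lambda_\nu[\ell]\}\,\mathrm d\rho$, where $\ell$ ranges over the functions $e^{\langle x,y\rangle-s|y|^2/2}$ with $x\in\mathbb R^d$. The product of such functions for $s=\tau$ and $s=1-\tau$ is one for $s=1$. In (C.2), choose first $\ell$ and then $\ell'$ nearly optimally. ∎

## Appendix D. Proofs of Section 6

For a compact set $K$, let $n=n(K)$ be the largest integer such that $K$ contains points $y_1,\dots,y_n$ with pairwise distances at least $\sqrt{32\log n}$. A maximal $\sqrt{32\log(n+1)}$-separated subset of $K$ has at most $n$ points and yields a cover of that radius. Together with Proposition 2.2, this gives
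$$\mathcal H(K)\le33\log(n+1),\qquad\mathsf N(K)\le(n+1)^{17}.\tag{D.1}$$

*Proof of Theorem 6.1.* Let $\rho$ attain the minimum $I=1/\operatorname{Cap}(K)$. The identity
$$\sqrt{\gamma^y\gamma^{y'}}=e^{-|y-y'|^2/8}\,\gamma^{(y+y')/2}$$
shows that $q_0=I^{-1}\big(\int\sqrt{\gamma^y}\,\rho(\mathrm dy)\big)^2$ is a probability density. If $K$ is convex, it also shows that $q_0=\nu*\gamma$ for some $\nu\in\mathcal P(K)$. For every $x$, we then have
$$\int\min\{1,\Lambda_{\nu,x}\}\,\mathrm d\rho\le\int\Lambda_{\nu,x}^{1/2}\,\mathrm d\rho=\sqrt I .$$
This proves $\mathsf N(K)\ge\operatorname{Cap}(K)^{1/2}$.

For the upper bound, first-order optimality of $\rho$ gives $\int e^{-|y-y'|^2/8}\rho(\mathrm dy')\ge I$ for all $y\in K$. Equivalently, $\int\sqrt{q_0\gamma^y}\ge\sqrt I$. Draw $\xi\sim q_0$ and set $w=\gamma(\xi)/q_0(\xi)$. Then $a_y=\gamma^y(\xi)/q_0(\xi)$ has mean one. By Le Cam's inequality [20, Lemma 2.3],
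$$\int\min\{1,a_y\}\,\mathrm dq=\int\min\{q_0,\gamma^y\}\ge\frac12\Big(\int\sqrt{q_0\gamma^y}\Big)^2\ge\frac I2 .$$
Proposition 3.1 now gives $\mathsf N(K)\le4/I$.

The bound $\log\mathsf N\le\mathcal H$ follows from Proposition 2.2. The uniform law on $y_1,\dots,y_n$ shows that $I\le n^{-1}+n^{-4}\le4/(n+1)$. For convex $K$, it follows that $\log\mathsf N\ge\frac12\log(n+1)-\log2$, and (D.1) completes the proof. ∎

*Proof of Theorem 6.3.* We reduce the problem to locating a spike in a Gaussian vector from linear measurements. That problem is familiar from lower bounds for moment sketches [2], and Step 3 follows the information argument of [3]. By (D.1), we may assume that $n=n(K)\ge100$ after decreasing $c$.

*Step 1. Exact mixtures.* Let $\psi_j=(\gamma^{y_j})^{1/4}$, so that $\|\psi_j\|_4=1$. If $\bar y\in K$ is the average of $y_{j_1},\dots,y_{j_4}$, then
$$\psi_{j_1}\psi_{j_2}\psi_{j_3}\psi_{j_4}=\exp\Big(-\frac1{32}\sum_{i<l}|y_{j_i}-y_{j_l}|^2\Big)\gamma^{\bar y}.$$
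Hence $\tilde p_\beta=(\sum_j\beta_j\psi_j)^4$ lies in $\mathcal T_0(K,1)$ for every nonzero $\beta\in[0,\infty)^n$. A nonconstant index tuple has at least three unequal pairs, so its exponential factor is at most $n^{-3}$. Therefore $\|\sum_j\psi_j\|_4^4\le2n$.

*Step 2. A sample locates the spike.* Let
$$\beta=\mathbf 1+sG+\lambda e_J,\qquad s=(4\log n)^{-1/2},\qquad\lambda=200(2n)^{1/4},$$
where $G\sim\mathcal N(0,I_n)$ and $J$ is an independent uniform index. With probability at least $1-2/n$, the vector $\mathbf 1+sG$ lies in $[0,2]^n$. In that case $\sum_j\beta_j\psi_j\ge\lambda\psi_J$ and $\|\sum_j\beta_j\psi_j\|_4\le1.01\lambda$. The normalized target is then at least $0.96\,\gamma^{y_J}$ pointwise. By a union bound, a draw from $\gamma^{y_J}$ is closer to $y_J$ than to all other $y_j$ with probability at least $1-n^{-3}$.

Take a sampler of cost $Q$, abort it if it attempts more than $10Q$ queries, and return the index of the point $y_j$ nearest to its output. This procedure finds $J$ with probability at least
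$$(1-2/n)\big(0.96(1-n^{-3})-\tfrac14-\tfrac1{10}\big)\ge\tfrac12 .$$

*Step 3. The information bound.* A first-order query is determined by $d+1$ linear functionals of $\beta$. Reveal these functionals. Extending the procedure arbitrarily to invalid inputs, we obtain a rule defined for all $\beta\in\mathbb R^n$ that uses at most $T=10Q(d+1)$ adaptive linear measurements. Condition on its random seed. By Gram–Schmidt, we may take its measurement vectors $v_1,v_2,\dots$ to be orthonormal.

Let $P_j$ be the law of the transcript when $J=j$, and let $P_0$ be its law when $\lambda=0$. Given the past, $\langle v_i,\beta-\mathbf 1\rangle$ is Gaussian with variance $s^2$. Its mean is $\lambda v_{i,j}$ under $P_j$ and zero under $P_0$. By the chain rule,
$$\frac1n\sum_j\mathrm{KL}(P_0,P_j)=\frac{\lambda^2}{2s^2n}\,\mathbb E_{P_0}\sum_i|v_i|^2\le\frac{\lambda^2T}{2s^2n}.$$
By Pinsker's inequality, the success probability is at most $1/n+(\lambda^2T/(4s^2n))^{1/2}$ for every seed. Thus $T\ge c\sqrt n/\log n$. Since $17/40<1/2$, (D.1) gives $Q\ge c\,\mathsf N(K)^{1/40}/d$. ∎

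*Proof of Theorem 6.4.* Write $E=E(A)$. Product measures and the inequality $\min\{1,s\}\le s^\alpha$ give $1/\mathsf N(A^n)\le\omega_\alpha(A)^n$. This proves the lower bound and shows that $E<\infty$.

Apply (C.2) to Gaussian likelihoods of disjoint groups of coordinates. It gives $\omega_\alpha(A^b)\ge\omega_\alpha(A)^b\ge e^{-bE}$ for every integer $b\ge1$. It also shows that $\log\mathsf N(A^n)$ is subadditive. Hence $\lim_n n^{-1}\log\mathsf N(A^n)$ exists, and it suffices to consider $n=bT$, split into $T$ blocks of size $b$. Fix $\epsilon\in(0,1/2)$ and put
$$B=(bE+3)/\epsilon,\qquad C_b=\log\big(4e(2B+3)\big).$$

*Step 1. One block.* Let $\nu,\rho\in\mathcal P(A^n)$ and $\alpha\in[\epsilon,1-\epsilon]$. Apply the bound on $\omega_\alpha(A^b)$ to the marginals of $(\nu+\rho)/2$ and $\rho$ on one block. We obtain a Gaussian likelihood $\ell$ of that block such that $s=\Lambda_{(\nu+\rho)/2}[\ell]$ satisfies
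$$\int s^\alpha\,\mathrm d\rho\ge\tfrac12e^{-bE},\qquad\int s\,\mathrm d\rho\le2,\qquad\Lambda_\nu[\ell]\ge s/2 .$$
The set $\{|\log s|>B\}$ contributes at most $3e^{-\epsilon B}\le\frac14e^{-bE}$ to the first integral. Therefore, for some integer $z$ with $|z|\le B+1$, the set $U=\{e^z\le s<e^{z+1}\}$ satisfies
$$\log\rho(U)+\alpha z\ge-bE-C_b,\qquad\log\rho(U)+z\le\log2.\tag{D.2}$$

*Step 2. Iteration.* Replace $\rho$ by $\rho(\cdot\,|U)$ and $\nu$ by $\Lambda_\nu[\ell]\nu$, and pass to the next block. We choose the exponents by online gradient descent [17]. Set $\alpha_1=1/2$ and $h=((B+1)\sqrt T)^{-1}$, and let $\alpha_{i+1}$ be the projection of $\alpha_i-hz_i$ onto $[\epsilon,1-\epsilon]$. For every $\alpha$ in this interval,
$$2h(\alpha_i-\alpha)z_i\le(\alpha_i-\alpha)^2-(\alpha_{i+1}-\alpha)^2+h^2z_i^2 .$$
Summing gives $\sum_i(\alpha_i-\alpha)z_i\le(B+1)\sqrt T$.

Let $\bar z=\sum_iz_i$, and let $e^{v}$ be the measure of $U_1\cap\dots\cap U_T$ under the original $\rho$. By (D.2),
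$$v\le0,\qquad v+\bar z\le T,\qquad v+\alpha\bar z\ge-\Gamma\quad\text{for all }\alpha\in[\epsilon,1-\epsilon],$$
where $\Gamma=T(bE+C_b)+(B+1)\sqrt T$.

*Step 3. Conclusion.* If $\bar z\le0$, then
$$(1-\epsilon)(v+\bar z)\ge v+(1-\epsilon)\bar z\ge-\Gamma .$$
If $\bar z>0$, then
$$(1-\epsilon)v=v+\epsilon\bar z-\epsilon(v+\bar z)\ge-\Gamma-T .$$
The product of the block likelihoods is the Gaussian likelihood of a single point $x$. By (C.1), the original $\nu$ satisfies $\Lambda_{\nu,x}\ge2^{-T}e^{\bar z}$ on $U_1\cap\dots\cap U_T$. In both cases, therefore,
$$\log\int\min\{1,\Lambda_{\nu,x}\}\,\mathrm d\rho\ge v+\min\{0,\bar z\}-T\ge-\frac{\Gamma+T}{1-\epsilon}-T .$$
Since $\nu$ and $\rho$ were arbitrary, $\log\mathsf N(A^{bT})\le(\Gamma+T)/(1-\epsilon)+T$. Divide by $bT$, and let $T\to\infty$, then $b\to\infty$, and finally $\epsilon\to0$. The limit is at most $E$. ∎
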